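# The Price of Greed in Sequential Information Guided Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how far Info-Greedy Sensing can fall behind the best adaptive policy. The signal lies in $\mathbb R^n$, has an arbitrary distribution, and is observed through linear measurements in Gaussian noise. At every noise level and horizon for which the optimum is at least one nat, Info-Greedy Sensing acquires an $\Omega(1/\sqrt n)$ fraction of the optimal mutual information. This order cannot be improved, even for Gaussian mixtures. More generally, with $s$-sparse measurement vectors and $C$ mixture components, the worst-case ratio is of order $\min\{C,\sqrt n\}+\min\{C,n\}/s$. The same factor governs the number of measurements needed to catch up. We also bound the value of knowing the distribution at all: if random measurements acquire $R$ nats, no adaptive policy with as many measurements acquires more than $R+8\sqrt{nR}$ nats. No moment, shape or separation assumption is used.

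## I. Introduction

In sequential compressed sensing, each measurement can be designed after the earlier outcomes are known. A widely used rule takes the measurement that is most informative under the current posterior [3]–[5]. Braun, Pokutta and Xie [2] named this rule *Info-Greedy Sensing*. Song, Xie and Pokutta [1] studied it for Gaussian and Gaussian mixture model (GMM) signals, with inaccurate covariances and with one-sparse measurements. Related greedy rules are now run with learned priors [6], [7].

Two questions lie behind [1]. How much is knowledge of the signal distribution worth, compared with measuring at random? And how much of that worth does the greedy rule collect? Both concern the best adaptive policy. For a Gaussian signal this benchmark is simple, because the posterior covariance does not depend on the outcomes. For other signals, a measurement that carries little information can reveal where much more is to be found.

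Earlier guarantees fall into three groups.

1. *Comparison with fixed designs.* Submodularity gives the greedy rule a $1-1/e$ fraction of the information of the best non-adaptive design [8]–[10]. For general observation models there is no such guarantee against adaptive policies [10].
2. *Comparison with adaptive policies under extra assumptions.* Adaptive submodularity [11] would suffice, but mutual information lacks it. The closest result is that of Chen, Hassani, Karbasi and Krause [12]. It treats finitely many hypotheses, and its loss grows with the logarithm of their number and the inverse of a separability parameter. It gives no bound for continuous signals.
3. *Other criteria.* These include limits on adaptive sparse recovery [13], [14], the squared error of greedy designs for Gaussian priors [15], and covering-number bounds for recovery with general priors [16].

In this paper we answer both questions for mutual information, the quantity that Info-Greedy Sensing maximizes. We establish (1) a square-root law relating optimal adaptive sensing to random sensing; (2) a guarantee for Info-Greedy Sensing against every adaptive policy; and (3) matching GMM examples for every dimension, sparsity and number of components. To our knowledge, no nontrivial guarantee of the second kind was known for arbitrary priors. The worst-case ratios have the following orders.

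| | Gaussian | GMM with $C$ components | Arbitrary prior |
|---|---|---|---|
| Dense measurements | $1$ | $\min\{C,\sqrt n\}$ | $\sqrt n$ |
| One-sparse measurements | $1$ | $\min\{C,n\}$ | $n$ |

We write $[n]=\{1,\dots,n\}$, $\|a\|$ for the Euclidean norm, $\|a\|_0$ for the number of nonzero entries, and $e_j$ for a coordinate vector. Mutual information $\mathbb I$, entropy $\mathbb H$ and relative entropy $\mathrm{KL}$ are in nats. We put $\ln_+t=\max\{\ln t,0\}$ and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$. The symbols $\kappa_0,\kappa_1,\kappa_2$ denote absolute constants.

## II. Info-Greedy Sensing

Let $x\in\mathbb R^n$ have an arbitrary Borel distribution $\mu$. We observe
$$y_k=a_k^\top x+w_k,\qquad a_k\in\mathcal A_s=\{a:\|a\|\le1,\ \|a\|_0\le s\},$$
where the $w_k$ are i.i.d. $\mathcal N(0,1)$ and independent of $x$. Any other power per measurement or noise variance reduces to this case by rescaling $x$.

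### A. Policies and benchmarks

A *policy* chooses $a_k$ as a measurable function of $y_1,\dots,y_{k-1}$ and an independent random seed. Its record $Y_K$ consists of the seed and $K$ outcomes, and its information is $\mathbb I[x;Y_K]$. We use two benchmarks:

- $I_K^*(\mu)$ is the supremum of $\mathbb I[x;Y_K]$ over all policies.
- $R_K(\mu)$ is the information of $K$ independent vectors drawn uniformly from the unit sphere.

By conditioning on the seed, it suffices to consider deterministic policies in $I_K^*$. The best gain from a single measurement is
$$g(\mu)=\sup_{a\in\mathcal A_s}\mathbb I[x;a^\top x+w].$$

**Algorithm 1** (Info-Greedy Sensing with accuracy $\alpha\in(0,1]$). Set $\mu_0=\mu$. For $k=1,\dots,m$:

1. Choose $a_k\in\mathcal A_s$ whose information under $\mu_{k-1}$ is at least $\alpha\,g(\mu_{k-1})$.
2. Observe $y_k$, and let $\mu_k$ be the posterior given by Bayes' formula.

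Let $G_m$ denote the information of Algorithm 1. The case $\alpha=1$ is the rule of [1], [2] at fixed power. Smaller $\alpha$ allows inexact maximization, or a mismatched model whose choices retain a fraction $\alpha$ of the best true gain.

### B. GMM signals and sparse measurements

A GMM signal has a label $c\in[C]$ with probabilities $\pi_c>0$. Given $c$, it is Gaussian with an arbitrary mean and a possibly singular covariance $\Sigma_c$. Every posterior is again such a mixture. We use $C=\infty$ to mean that the prior is unrestricted. Dense measurements correspond to $s=n$, and one-sparse measurements to $s=1$. Define
$$\rho=\min\{C,\sqrt n\}+\frac{\min\{C,n\}}{s}.$$

## III. Performance bounds

All proofs for this section are in Appendix B.

### A. The value of information

**Theorem 1** (Optimal versus random sensing). *For every prior and every $K$,*
$$I_K^*\le R_K+8\sqrt{nR_K}.\tag{1}$$
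*Moreover,*
$$I_K^*\le R_K+K\ln\big(1+\sqrt{11n/K}\big)+1+\ln(1+2R_K/K).\tag{2}$$

**Remark 1.** The square root in (1) is necessary. Let $x$ be Gaussian with covariance a projection of rank $d$, and let $K=d$. Then $I_K^*\ge(d/2)\ln2$ and $R_K\le d^2/(2n)$, so $I_K^*\ge0.49\sqrt{nR_K}$. The low-rank Gaussian signals of [1] are therefore extremal for (1), up to a constant.

**Corollary 1** (Large information). *If $s=n$ and $0<I_K^*<\infty$, then*
$$G_K\ge(1-e^{-\alpha})\,\frac{I_K^*}{\big(1+8\sqrt{n/I_K^*}\big)^2}.$$

Thus, as the information per dimension grows, the classical factor $1-1/e$ holds against adaptive policies, uniformly over all priors.

### B. Info-Greedy Sensing versus the best adaptive policy

When $I_K^*$ is of order one, Corollary 1 loses a factor $n$. Random measurements do lose this much. Our main result shows that Info-Greedy Sensing does not.

**Theorem 2** (Guarantee). *Let the prior be a GMM with at most $C$ components, or arbitrary if $C=\infty$. For all $K,m\ge1$ and $\eta\in(0,1]$,*
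$$G_m\ge\left[1-\exp\left(-\frac{\alpha m}{\kappa_1(\rho+\ln(1/\eta))K}\right)\right](I_K^*-\eta).$$

**Theorem 3** (Tightness). *For all $n$, $s\in[n]$ and $C$, there are a GMM with at most $C$ components and a horizon $K$ with $1\le I_K^*<\infty$, such that Algorithm 1 with $\alpha=1$ and any tie-breaking satisfies*
$$G_m\le\kappa_2\,\frac{m}{\rho K}\,I_K^*\qquad\text{for all }m\ge1.$$

**Remark 2.** Take $\alpha=1$ and $\eta=1/4$. Over instances with $1\le I_K^*<\infty$, the worst value of $I_K^*/G_K$ is $\Theta(\rho)$. The number of greedy measurements needed to reach $I_K^*/2$ is, in the worst case, $\Theta(\rho)$ times $K$. For dense measurements this overhead is $\sqrt n$, whereas fixed designs can need an overhead of $n/\ln n$ (Section IV-C).

**Remark 3.** For arbitrary priors, $\rho=\sqrt n+n/s$. A sparsity constraint changes the order of the ratio only when $s\ll\sqrt n$.

**Remark 4.** The competitor may also allocate its power adaptively. A measurement of power $\beta$ can be reproduced by $\lceil\beta\rceil$ measurements of power at most one. Hence $K$ measurements of total power at most $K$ acquire at most $I_{2K}^*$, and Theorem 2 applies with $2K$ in place of $K$.

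Theorem 2 rests on the following substitute for adaptive submodularity.

**Lemma 1** (From one measurement to $K$). *In the setting of Theorem 2, let $\gamma=Kg(\mu)<\infty$. Then*
$$I_K^*(\mu)\le\kappa_0\,\gamma\,\big(\rho+\ln_+(1/\gamma)\big),$$
*where the right side is read as $0$ when $\gamma=0$.*

The proof has three steps. First, as in the Gaussian analysis of [1], the trace of the posterior covariance serves as a potential. It shows that a signal of energy $r^2$ yields at most $r\sqrt K$ nats. Second, if random measurements are uninformative, a short hint locates the signal up to a residual of small truncated energy. For dense measurements these steps give a bound of order $\gamma+\sqrt{n\gamma}$. Third, except with probability $O(\gamma)$, the policy's choices stay nearly independent of the signal. Using the square-root bound only on the exceptional event turns $\sqrt{n\gamma}$ into $\gamma\sqrt n$.

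Each step has a precedent. The first is a Bayesian counterpart of loss bounds for online gradient descent [19]. The second combines an inequality of Haussler and Opper [17] with a kernel like those used for projections of fractal measures [18]. The third is in the spirit of Hellinger subadditivity for interactive experiments [20], [21].

## IV. Examples

### A. A block-sparse signal with a weak background

Fix integers $d\ge r\ge1$ with $2rd\le n$. The signal has two independent parts, and all other coordinates are zero.

- The *background* has $rd$ i.i.d. $\mathcal N(0,4/r)$ coordinates.
- The *foreground* has $r$ blocks of $d$ coordinates. One uniformly chosen block has i.i.d. $\mathcal N(0,3)$ entries, and the others vanish.

This is a zero-mean GMM with $r$ components.

**Lemma 2.** *For every $s$ and for $K=29d$, we have $d/6\le I_K^*\le15d$. Algorithm 1 with $\alpha=1$ satisfies $G_m\le11m/r$ for all $m$.*

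The good policy scans the blocks with a sequential test, as in quickest search [22], and uses only one-sparse measurements. Info-Greedy Sensing spends its first $r^2d/16$ steps on the background. Taking $r=d\asymp\sqrt n$ gives the ratio $\sqrt n$. Taking $\sqrt n\le d\le n/2$ and $r=\lfloor n/(2d)\rfloor$ gives $G_K=O((I_K^*)^2/n)$, so Corollary 1 has the right order throughout this range.

### B. Sparse measurements

Index $N+1\le n$ coordinates by $0,\dots,N$, and let $c$ be uniform on $[N]$. Put $x_0=2c$ and $x_c\sim\mathcal N(0,e^{2L})$, where $L=1+N^2(1+\ln N)$. All other coordinates are zero. Coordinate $0$ points to the only informative entry. Unlike the first example, this one uses a very high signal-to-noise ratio.

**Lemma 3.** *We have $I_2^*\ge2L/3$. Algorithm 1 with $\alpha=1$ satisfies $G_m\le3msL/N$ for all $m$.*

### C. Fixed designs

For large $n$, let $d=\lceil10\ln n\rceil$ and $N=\lfloor(n-1)/d\rfloor$. Take $c$ uniform on $[N]$, a pointer $x_0=2c$, and $N$ blocks of length $d$. Block $c$ has i.i.d. $\mathcal N(0,3)$ entries, and the others vanish.

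One measurement of $x_0$ identifies $c$ with probability above $2/3$. Reading the indicated block then gives $I_K^*\ge(2d/3)\ln2$ for $K=d+1$. A fixed design with $m$ measurements acquires at most $\ln N+3m/(2N)$, by facts (F2) and (F3) of Appendix A applied given $c$. To reach $I_K^*/2$ it therefore needs $m\ge dN/12=\Omega(nK/\ln n)$.

## V. Conclusions and discussions

We have found the worst-case order of the gap between Info-Greedy Sensing and optimal adaptive sensing, for every dimension, sparsity and number of mixture components. We have also bounded what prior knowledge and adaptivity together can add to random measurements.

The results concern mutual information, and they do not assert the same ratios for reconstruction error. We have not optimized the constants. A natural next question is whether a polynomial-time policy for explicitly given mixtures can achieve a ratio much smaller than $\rho$.

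## Appendix A. Backgrounds

We use the chain rule and the following standard facts, also in their conditional forms.

- **(F1)** $\mathbb I[x;Y]\le\mathbb E\,\mathrm{KL}(P_{Y|x}\|Q)$ for every law $Q$.
- **(F2)** If $Z_1,\dots,Z_m$ are independent given $x$, then $\mathbb I[x;Z_1|Z_2]\le\mathbb I[x;Z_1]$ and $\mathbb I[x;Z_1,\dots,Z_m]\le\sum_i\mathbb I[x;Z_i]$.
- **(F3)** $\mathbb I[x;a^\top x+w]\le\frac12\ln(1+\mathrm{Var}[a^\top x])$, with equality for Gaussian $x$.
- **(F4)** If $J\in\{0,1,\dots\}$ and $\mathbb EJ\le t$, then $\mathbb H[J]\le\psi(t):=\ln(1+t)+t\ln(1+1/t)$. Moreover, $\psi(t)\le\min\{2\sqrt t,\,1+\ln(1+t)\}$.

**Lemma 4** (Haussler and Opper [17]). *Let $Y$ have densities $P(y|x)$ with respect to a common measure, and let $B(x,z)=\int\sqrt{P(y|x)P(y|z)}\,dy$. Then*
$$\mathbb I[x;Y]\ge-\mathbb E\ln\int B(x,z)\,\mu(dz).$$

**Lemma 5** (Logarithmic moment). *If $Z\ge0$, $\mathbb EZ=t$ and $\mathbb EZ^2\le3t(1+t)$, then $\mathbb E\ln(1+Z)\ge\frac13\ln(1+t)$.*

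*Proof.* Assume $t>0$. The function $f(z)=\ln(1+z)/z=\int_0^1(1+\theta z)^{-1}d\theta$ is convex and decreasing. Jensen's inequality with weight $Z/t$ gives
$$\mathbb E[Zf(Z)]\ge tf(3+3t)=\frac{t\ln(4+3t)}{3(1+t)}.$$
Finally, $t\ln(4+3t)\ge t+t\ln(1+t)\ge(1+t)\ln(1+t)$. ∎

## Appendix B. Proofs

### A. Optimal versus random sensing

**Lemma 6** (Energy bound). *If $\mathbb E\|x-z\|^2\le r^2$ for a fixed $z$, then*
$$I_K^*\le K\ln(1+r/\sqrt K)\le r\sqrt K.$$
*In particular, if $r^2\le ue^v$ with $u,v\ge0$, then*
$$I_K^*\le\tfrac K2v+K\ln\big(1+\sqrt{u/K}\big).\tag{3}$$

*Proof.* Fix a policy. Let $\Gamma_k=\mathrm{Cov}[x|Y_k]$ and $\sigma_k^2=a_k^\top\Gamma_{k-1}a_k$, and put $t_k=\sigma_k^2/\sqrt{1+\sigma_k^2}$. The posterior mean is at least as accurate as the best affine update based on $y_k$. Since $\|\Gamma_{k-1}a_k\|\ge\sigma_k^2$,
$$\mathbb E[\operatorname{tr}\Gamma_k\,|\,Y_{k-1}]\le\operatorname{tr}\Gamma_{k-1}-\frac{\|\Gamma_{k-1}a_k\|^2}{1+\sigma_k^2}\le\operatorname{tr}\Gamma_{k-1}-t_k^2.$$
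Thus $\sum_k\mathbb Et_k^2\le r^2$, and so $\sum_k\mathbb Et_k\le r\sqrt K$. Also $\sqrt{1+\sigma_k^2}\le1+t_k$. By the chain rule, (F3) and Jensen's inequality,
$$\mathbb I[x;Y_K]\le\sum_k\mathbb E\ln(1+t_k)\le K\ln(1+r/\sqrt K).$$
For (3), use $1+e^{v/2}t\le e^{v/2}(1+t)$. ∎

**Lemma 7** (Existence of a hint). *There is a random vector $z$, jointly distributed with $x$, such that $v=\ln(1+\|x-z\|^2/(4n))$ satisfies*
$$\mathbb I[x;z]+\tfrac K2\mathbb Ev\le R_K.$$

*Proof.* For the random design,
$$B(x,z)=\big(\mathbb E_a\exp\{-(a^\top(x-z))^2/8\}\big)^K.$$
An $\mathcal N(0,I/n)$ vector can be written as $\zeta a$, with $\zeta$ independent of $a$ and $\mathbb E\zeta^2=1$. By convexity in $\zeta^2$, replacing $a$ by $\zeta a$ can only increase the expectation. Evaluating the Gaussian integral gives $B(x,z)\le e^{-Kv/2}$.

Put $S(x)=\int e^{-Kv/2}\mu(dz)$. Lemma 4 gives $R_K\ge-\mathbb E\ln S(x)$. Given $x$, draw $z$ from $e^{-Kv/2}\mu(dz)/S(x)$. Then
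$$-\ln S(x)=\mathrm{KL}(P_{z|x}\|\mu)+\tfrac K2\mathbb E[v|x].$$
Take expectations and apply (F1). ∎

**Lemma 8** (Sensing with a hint). *Let $z$ and $u,v\ge0$ be jointly distributed with $x$, and suppose $\|x-z\|^2\le ue^v$. Then*
$$I_K^*\le\mathbb I[x;z]+\tfrac K2\mathbb Ev+K\ln\big(1+\sqrt{e\,\mathbb Eu/K}\big)+\psi(\mathbb Ev).$$

*Proof.* Run a policy with noise independent of $(x,z,u,v)$, and let $J=\lfloor v\rfloor$. Then
$$\mathbb I[x;Y_K]\le\mathbb I[x;z]+\mathbb H[J]+\mathbb I[x;Y_K|z,J].$$
We have $\mathbb E[\|x-z\|^2\,|\,z,J]\le e^{J+1}\mathbb E[u|z,J]$. Apply (3) conditionally and average, using the concavity of $t\mapsto\ln(1+\sqrt t)$. Bound $\mathbb H[J]$ by (F4). ∎

*Proof of Theorem 1.* Assume $R_K<\infty$. Take $z$ and $v$ from Lemma 7, and put
$$u=\|x-z\|^2e^{-v}=4n(1-e^{-v})\le4n\min\{1,v\}.$$
The first two terms in Lemma 8 sum to at most $R_K$, and $\mathbb Ev\le2R_K/K$. Using $\mathbb Eu\le8nR_K/K$, the other two sum to at most
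$$\sqrt{8enR_K}+\sqrt{8R_K/K}\le8\sqrt{nR_K}.$$
This proves (1). Using $\mathbb Eu\le4n$ and the second bound on $\psi$ gives (2). ∎

*Proof of Corollary 1.* After $k$ greedy steps, append $K$ fresh random measurements. The chain rule and (F2) give
$$R_K\le G_k+(K/\alpha)(G_{k+1}-G_k).$$
Iterating, as in [8], [10], gives $G_K\ge(1-e^{-\alpha})R_K$. Since $R_K\le I_K^*$, (1) implies $I_K^*\le\sqrt{R_K}\,(\sqrt{I_K^*}+8\sqrt n)$. Combine the two bounds. ∎

### B. From one measurement to $K$

Partition $[n]$ into $M=\lceil n/s\rceil$ blocks of sizes $n_b\le s$. For a prior $\nu$, let $r_b(\nu)$ be the information of one measurement drawn uniformly from the unit sphere of block $b$. Note that $r_b(\nu)\le g(\nu)$.

**Lemma 9** (Block bound). *For every prior $\nu$,*
$$I_K^*(\nu)\le K\sum_br_b(\nu)+8\Big(K\sum_bn_br_b(\nu)\Big)^{1/2}.$$

*Proof.* Apply Lemma 7 with one measurement to each block $x_b$. This gives $z_b$ and $v_b$ with $\mathbb I[x_b;z_b]+\frac12\mathbb Ev_b\le r_b$. Draw the $z_b$ independently given $x$, each from its law given $x_b$. Put $v=\sum_bv_b$ and $u=4\sum_bn_bv_b$. Then
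$$\|x-z\|^2=\sum_b4n_b(e^{v_b}-1)\le ue^v.$$
By (F2), $\mathbb I[x;z]+\frac K2\mathbb Ev\le K\sum_br_b$. Also $\mathbb Eu\le8\sum_bn_br_b$ and $\mathbb Ev\le2\sum_br_b$. Apply Lemma 8 and use $\sqrt{8e}+\sqrt8<8$. ∎

Now fix a deterministic policy. Write $Y=Y_K$, $g=g(\mu)$ and $\gamma=Kg$. Let $f_a$ be the density of $a^\top x+w$ under $\mu$, and let $\phi$ be the standard normal density.

Let $Q$ be the law of the record when each $y_k$ is drawn from $f_{a_k}$, as if the signal were resampled at every step. Define
$$\Lambda_k=\prod_{i\le k}\frac{\phi(y_i-a_i^\top x)}{f_{a_i}(y_i)},\qquad\tau=\min\{k\le K:\Lambda_k>4\},$$
with $\Lambda_0=1$ and $\min\emptyset=\infty$. Put $p=\mathbb P(\tau\le K)$. Let $\theta=x$ in general, and $\theta=(c,x)$ for a GMM.

**Lemma 10** (Stopping). *For every measurable $h\ge0$ and every $k\le K$,*
$$\mathbb E[h(\theta,a_k);\tau\ge k]\le4\sup_{a\in\mathcal A_s}\mathbb Eh(\theta,a).\tag{4}$$
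*Moreover,*
$$\mathbb E\ln\Lambda_{\tau\wedge K}\le4\gamma,\qquad\mathbb E[\ln\Lambda_K;\tau=\infty]\le4\gamma,\qquad p\le7\gamma.\tag{5}$$

*Proof.* Let $\widetilde Q$ be the product of the law of $\theta$ and $Q$. The true law of $(\theta,Y_k)$ has density $\Lambda_k$ with respect to $\widetilde Q$. The event $\{\tau\ge k\}$ and the vector $a_k$ are determined by $(\theta,Y_{k-1})$, and $\Lambda_{k-1}\le4$ on this event. Under $\widetilde Q$, the vector $a_k$ is independent of $\theta$. This proves (4).

Take $h(\theta,a)=\mathrm{KL}(\mathcal N(a^\top x,1)\|f_a)$, whose mean is at most $g$. Given $(\theta,Y_{k-1})$, the increment $\ln(\Lambda_k/\Lambda_{k-1})$ has mean $h(\theta,a_k)$, and its negative part has mean at most one. Summing (4) over $k$ gives the first bound in (5). The second follows because $\ln\Lambda_\tau>0$ when $\tau\le K$.

Finally, $F(t)=t\ln t-t+1$ is nonnegative, and $F(t)\ge4t/7$ for $t\ge4$. Hence
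$$\tfrac47p\le\mathbb E_{\widetilde Q}F(\Lambda_{\tau\wedge K})=\mathbb E\ln\Lambda_{\tau\wedge K}\le4\gamma.\qquad∎$$

If $p=0$, then (F1) and (5) give $\mathbb I[x;Y]\le4\gamma$, which suffices for Lemma 1. We therefore assume $p>0$. Since $t\ln(e/t)$ increases on $(0,1]$,
$$p\ln(e/p)\le7\gamma\,\big(1+\ln_+(1/\gamma)\big).\tag{6}$$

*Proof of Lemma 1 when $C>n$.* Here $\rho=\sqrt n+n/s$, and we use no property of the prior.

Divide $[K]$ into at most $n$ consecutive windows of length at most $\Delta=\lceil K/n\rceil$. Let $j\ge1$ be the index of the window containing $\tau$, and let $T$ be its last step. If $\tau=\infty$, put $j=0$ and $T=K$. Set $Z=(j,Y_T)$. Then $\mathbb H[j]\le p\ln(en/p)$, and
$$\mathbb I[x;Y]\le\mathbb I[x;Z]+\mathbb I[x;Y|Z].$$

*Information after the window.* If $j=0$, then $Z$ determines $Y$. For $j\ge1$, whether a given window contains $\tau$ is determined by $x$ and the outcomes up to the end of that window. Given $Z$, the later noise is therefore still i.i.d. and independent of $x$.

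So the rest of the run is a policy with at most $K$ measurements, applied to the conditional law $\nu_Z$ of $x$. By (F2), $\mathbb Er_b(\nu_Z)\le r_b(\mu)\le g$. Lemma 9 and the Cauchy–Schwarz inequality on the event $\{j\ge1\}$ give
$$\mathbb I[x;Y|Z]\le M\gamma+8\sqrt{pn\gamma}\le(M+22\sqrt n)\gamma.\tag{7}$$

*Information up to the end of the window.* Given $x$, the density of $Z$ on its support is $\prod_{k\le T}\phi(y_k-a_k^\top x)$. In (F1), use a reference law that draws $j$ from its true marginal and then draws $Y_T$ from a density $q_j$. This gives
$$\mathbb I[x;Z]\le\mathbb H[j]+\mathbb E\ln\frac{\prod_{k\le T}\phi(y_k-a_k^\top x)}{q_j(Y_T)}.\tag{8}$$
If $K\le n$, then $T=\tau\wedge K$. Take for $q_j$ the corresponding marginal of $Q$. By (5), the last term is at most $4\gamma$.

If $K>n$, let $W=x+\xi/\sqrt\Delta$, where $\xi\sim\mathcal N(0,I)$ is independent of $(x,Y)$. One can obtain $W$ by measuring every coordinate $\Delta$ times. Hence $\mathbb I[x;W]\le n\Delta g\le2\gamma$, and $\mathbb I[x;Z]\le2\gamma+\mathbb I[x;Z|W]$.

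Apply (8) conditionally on $W$. Take $q_0=Q$. For $j\ge1$, let $q_j$ follow $Q$ before window $j$ and draw $y_k\sim\mathcal N(a_k^\top W,1)$ inside it. The event $\{j=0\}$ contributes at most $4\gamma$, by (5). On $\{j\ge1\}$, the logarithm in (8) is at most
$$\ln4+\frac12\sum_{k\in\text{window }j}\Big[\big(w_k-a_k^\top\xi/\sqrt\Delta\big)^2-w_k^2\Big].$$
Its mean over $\xi$ alone is at most $\ln4+\frac12<2$. In both cases, therefore,
$$\mathbb I[x;Z]\le p\ln(en/p)+6\gamma+2p.$$
Add (7), and use (5), (6), $\ln n\le\sqrt n$ and $M\le2n/s$. ∎

*Proof of Lemma 1 when $C\le n$.* We have $\mathbb I[x;Y]=\mathbb I[c;Y]+\mathbb I[x;Y|c]$.

*Information about the label.* Use (F1) with the reference density $q=(1-p)Q+pP$, where $P$ is the density of $Y$. On $\{\tau=\infty\}$,
$$\ln\frac{P(Y|c)}{q(Y)}\le\ln\Lambda_K+\Big(\frac{P(Y|c)}{P(Y|x)}-1\Big)+\ln\frac1{1-p}.$$
The ratio in parentheses is nonnegative and has mean one. So the three terms contribute at most $4\gamma$, $p$ and $p$ on this event.

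On $\{\tau\le K\}$ we use $P(Y|c)/q(Y)\le1/(p\pi_c)$. Since $\mathbb E[1/\pi_c]\le C$, Jensen's inequality bounds this contribution by $p\ln(C/p^2)$. Hence
$$\mathbb I[c;Y]\le4\gamma+p\ln C+2p\ln(e/p).\tag{9}$$

*Information within a component.* Given $c$ and $Y_k$, the signal is Gaussian. Its covariance $\Sigma_{c,k}\preceq\Sigma_c$ depends only on $c$ and $a_1,\dots,a_k$. Thus
$$\mathbb I[x;Y|c]=\mathbb ED,\qquad D=\sum_k\tfrac12\ln(1+a_k^\top\Sigma_{c,k-1}a_k).\tag{10}$$
Put $h_c(a)=\frac12\ln(1+a^\top\Sigma_ca)$. Then $D\le\sum_kh_c(a_k)$, and (F2) gives
$$\sum_c\pi_ch_c(a)\le g\qquad(a\in\mathcal A_s).\tag{11}$$
In particular $D\le\gamma/\pi_c$, so
$$\mathbb ED\le C\gamma.\tag{12}$$

For a second bound, fix $S\subseteq[n]$ with $|S|\le s$. Let $a$ have independent uniform entries $\pm1/\sqrt s$ on $S$ and zeros elsewhere. Then $a^\top\Sigma_ca$ has mean $t=\frac1s\sum_{i\in S}(\Sigma_c)_{ii}$ and second moment at most $3t^2$. By Lemma 5 and (11),
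$$\sum_c\pi_c\ln\Big(1+\frac1s\sum_{i\in S}(\Sigma_c)_{ii}\Big)\le6g.\tag{13}$$
Define
$$\ell_c=\ln\Big(1+\frac1n\sum_i\min\{(\Sigma_c)_{ii},s\}\Big),\qquad\ell_c'=\ln\Big(1+\frac1s\max_i(\Sigma_c)_{ii}\Big).$$
Choose a coordinate of largest variance in each component, and cover these coordinates by $\lceil C/s\rceil$ sets $S$. Then (13) gives $\mathbb E\ell_c'\le6\lceil C/s\rceil g$.

Next let $S$ be a uniformly random $s$-subset. The variable $\sum_{i\in S}\min\{(\Sigma_c)_{ii}/s,1\}$ has mean $t=e^{\ell_c}-1$ and second moment at most $t+t^2$. Lemma 5 and (13) give $\mathbb E\ell_c\le18g$.

By these definitions,
$$\operatorname{tr}\Sigma_c\le n(e^{\ell_c}-1)e^{\ell_c'}\le n\ell_c\,e^{\ell_c+\ell_c'}.$$
For each realized sequence of vectors, $D$ equals the information of that fixed design for component $c$. So (3) gives, pointwise,
$$D\le\tfrac K2(\ell_c+\ell_c')+\sqrt{Kn\ell_c}.$$
Use this bound on $\{\tau\le K\}$, with the Cauchy–Schwarz inequality. On $\{\tau=\infty\}$, use (4) and (11). We obtain
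$$\mathbb ED\le4\gamma+(9+3\lceil C/s\rceil)\gamma+\sqrt{18pn\gamma}\le(16+3C/s+12\sqrt n)\gamma.\tag{14}$$
The smaller of (12) and (14) is $O(\rho\gamma)$. Add (9), and use (5), (6) and $\ln C\le\min\{C,\sqrt n\}$. ∎

*Proof of Theorem 2.* We may assume $\kappa_0\ge1$ and $G_m<\infty$. For $t\ge0$ we have $\gamma\ln_+(1/\gamma)\le\gamma t+e^{-t}$. Take $t=\ln(\kappa_0/\eta)$ in Lemma 1. For a suitable $\kappa_1\ge1$, every prior $\nu$ in the class then satisfies
$$I_K^*(\nu)\le\eta+AKg(\nu),\qquad A=\kappa_1\big(\rho+\ln(1/\eta)\big).\tag{15}$$

Fix a competing policy with information $I$. Run it with fresh noise after $k$ greedy steps, ignoring their outcomes. Given the greedy record, it is a policy applied to $\mu_k$, which belongs to the same class. The chain rule and (15) give
$$I\le G_k+\eta+(AK/\alpha)(G_{k+1}-G_k).$$
Equivalently,
$$I-\eta-G_{k+1}\le\Big(1-\frac{\alpha}{AK}\Big)(I-\eta-G_k).$$
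Iterate from $G_0=0$ and take the supremum over competitors. If $I_K^*\le\eta$, the claim is trivial. ∎

### C. Tightness

*Proof of Lemma 2.* The covariance of $x$ has trace $7d$, so Lemma 6 gives $I_K^*\le\sqrt{7dK}\le15d$.

*A scanning policy.* Visit the foreground blocks in order, measuring one new coordinate at a time. Within a block, track the likelihood ratio of i.i.d. $\mathcal N(0,4)$ outcomes against i.i.d. $\mathcal N(0,1)$ outcomes. Leave when this ratio falls below $1/2$ or the block is exhausted. After the last block, use $a=0$.

In an inactive block, the square root of the ratio after $t$ steps has mean $(4/5)^{t/2}$. The expected length of the visit is therefore at most $\sqrt2\sum_{t\ge0}(4/5)^{t/2}<14$. Given $c$, the active block is thus reached after at most $28r$ steps with probability at least $1/2$.

In the active block, the reciprocal of the ratio is a nonnegative martingale of mean one. By the maximal inequality, this block is read completely with probability at least $1/2$, independently of the earlier blocks. So with probability at least $1/4$, all $d$ active coordinates are measured within $29d$ steps. Each contributes $\ln2$ to $D$ in (10). Hence $I_K^*\ge(d/4)\ln2\ge d/6$.

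*The greedy policy.* Suppose that the first $k<r^2d/16$ vectors vanish on the foreground. The foreground then keeps its prior law, with covariance $(3/r)I$. The background is independent of it and Gaussian, with covariance $\Gamma\preceq(4/r)I$.

Each step has lowered $\operatorname{tr}\Gamma$ by at most $16/r^2$. Some diagonal entry of $\Gamma$ is therefore at least
$$\frac4r-\frac{16k}{r^3d}>\frac3r.$$
Let $\lambda>3/r$ be the largest variance among vectors of $\mathcal A_s$ supported on the background. A maximizer gains exactly $\frac12\ln(1+\lambda)$. Any vector of $\mathcal A_s$ with a nonzero foreground part has variance strictly below $\lambda$, and gains strictly less by (F3). So the next vector also vanishes on the foreground.

For $m\le r^2d/16$, each step thus gains at most $2/r$. For larger $m$, Lemma 6 gives $G_m\le\sqrt{7dm}\le11m/r$. ∎

*Proof of Lemma 3.* Measuring $x_0$ and rounding identifies $c$ with probability at least $\mathbb P(|w|<1)>2/3$. Measuring the indicated coordinate then gives $I_2^*\ge2L/3$, by (10).

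Consider a greedy step $k\le N/s$, and suppose that coordinate $0$ has not yet been used. Call $i\in[N]$ *untouched* if all earlier vectors vanish at $i$. There are at least $s$ untouched indices, and they share one posterior weight $\omega$. We claim that if $\omega>N^{-2}$, then step $k$ does not use coordinate $0$.

The gain of a vector $a$ is
$$\mathbb I[c;y]+\sum_{i\in[N]}\frac{\pi_i}2\ln\big(1+V_i\,a(i)^2\big),$$
where $\pi_i$ and $V_i$ are the current weights and variances. If $a(0)\ne0$, some untouched $i$ lies outside the support of $a$. Replace $a$ by
$$\big(a-a(0)e_0+e_i\big)/\sqrt2\in\mathcal A_s.$$
The existing terms lose at most $\ln N+\frac12\ln2$. The new term gains at least $\omega(L-1)>1+\ln N$. So $a$ was not optimal, which proves the claim.

Let $E$ be the event that coordinate $c$ is used in the first $m$ steps, and suppose $m\le N/s$. On $E$, let $k^*\le m$ be the first step that uses coordinate $0$ or $c$. All earlier outcomes are pure noise. Hence $a_1,\dots,a_{k^*}$ agree with the run on the outcomes $y_k=w_k$, which is independent of $c$. There are two cases.

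- Step $k^*$ uses $c$. Then $c$ is among the at most $ms$ coordinates used by that run, which has probability at most $ms/N$.
- Step $k^*$ uses $0$ and not $c$. By the claim, the true label has posterior weight at most $N^{-2}$ before that step. At any fixed step this has probability at most $1/N$.

Thus $\mathbb P(E)\le2ms/N$, and this is trivially true for $m>N/s$ as well. In (10), $D=0$ outside $E$, and always $D\le\frac12\ln(1+me^{2L})\le L+\frac12\ln(2m)$. Since $L\ge N(1+\ln N)$,
$$G_m\le\ln N+\tfrac12\ln(2m)+\frac{2msL}{N}\le\frac{3msL}N.\qquad∎$$

*Proof of Theorem 3.* If $\rho\le40$, take $x\sim\mathcal N(0,9I)$ and $K=1$. Then $I_1^*>1$ and $G_m\le mI_1^*$. Otherwise, one of the two terms of $\rho$ is at least $\rho/2>20$.

If it is the first, use Lemma 2 with $r=d=\lfloor\frac12\min\{C,\sqrt n\}\rfloor$. Then $r\ge\max\{10,\rho/5\}$, so $I_K^*\ge1$ and
$$G_m\le\frac{11m}r\le1914\,\frac m{rK}\,I_K^*.$$

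If it is the second, use Lemma 3 with $N=\min\{C,n\}-1$ and $K=2$. Then $N/s\ge\rho/4$, $I_K^*\ge1$, and
$$G_m\le9\,\frac{ms}{NK}\,I_K^*.$$

In all cases the theorem holds with $\kappa_2=10^4$. ∎
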